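\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\mY}{\boldsymbol{Y}}
\newcommand{\Yt}{\tilde{\boldsymbol{Y}}}
\newcommand{\Dc}{\Delta_{\boldsymbol{c}}}
\newcommand{\Db}{\bar{D}}
\newcommand{\Part}{\mathcal{P}}

\title{\LARGE \bf A Counting Proof of Admittance Matrix Concentration\\ for Uncertain Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
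\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the concentration theorem of Talkington et al.\ for the admittance matrix of a power network whose lines switch independently and have admittances of modulus at most one per-unit. The original proof invokes the intrinsic-dimension matrix Bernstein inequality, which rests on Lieb's concavity theorem. We replace both by a count of closed sequences of lines, followed by a scalar Chernoff bound. The count recovers the tail bound with the same exponent, a prefactor four times smaller, and no threshold on the deviation. It also gives the expectation bound with an explicit constant. For networks without parallel lines, a refinement halves the variance term at the cost of doubling our prefactor.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When the lines of a power network fail or are switched at random, its admittance matrix becomes a random graph Laplacian with complex weights. The distance of this matrix from its mean measures how much a linear power flow model can change under such contingencies. The main theorem of Talkington et al.~\cite[Thm.~3]{talkington} bounds this distance by two network quantities: the largest \emph{nodal criticality}~$\Dc$, and an effective number~$\Db$ of critical nodes. The actual number of nodes does not appear.

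The proof in~\cite{talkington} computes a matrix-valued variance, estimates its norm and intrinsic dimension, and then cites the matrix Bernstein inequality of Minsker and Tropp~\cite{minsker},~\cite[Thm.~7.3.1]{tropp}. Most of the difficulty lies in that citation. It requires Lieb's concavity theorem~\cite{lieb}, the operator monotonicity of the logarithm, a Hermitian dilation, and a modified matrix Laplace transform. The simplest earlier route we know uses the recent inequality of Martinez-Taboada and Ramdas~\cite[Cor.~5.3]{mtr}, which streamlines the last ingredient but still depends on Lieb's theorem. The Bernstein-type bounds of~\cite{oliveira} and~\cite{mackey} avoid Lieb's theorem, but they involve the ambient dimension and have larger constants in the exponent.

\paragraph{Proposed Approach}
Let the network have nodes $i\in[n]:=\{1,\dots,n\}$ and lines $l\in[m]$. Each line $l=(i,j)$ joins two distinct nodes and has incidence vector $\va_l:=\ve_i-\ve_j\in\mathbb{R}^n$. Parallel lines are allowed. Given random admittances $w_l\in\mathbb{C}$, put $z_l:=w_l-\E w_l$ and
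\[
\mY:=\sum_{l}w_l\,\va_l\va_l^\top,\qquad
\Yt:=\mY-\E\mY=\sum_l z_l\,\va_l\va_l^\top .
\]
We bound the even moments of the operator norm~$\|\Yt\|$ by expanding a trace over closed sequences of lines. For independent admittances, only sequences in which no line appears exactly once contribute. Apart from the choice of the starting line, \emph{a new line costs a factor~$\Dc$ and a repeated line costs a factor~$2$}. The resulting sum is a rescaled central moment of a Poisson variable, so the rest of the proof is scalar.

The ingredients are classical. The trace method goes back to Wigner and to F\"uredi and Koml\'os~\cite{fk}. Bryc, Dembo, and Jiang~\cite{bdj} applied it to Laplacians with i.i.d.\ weights to find their limiting spectrum. Grouping walks by shape and summing out first visits one at a time is the device used by Bandeira and van Handel~\cite{bvh} for matrices with independent entries; we apply it to lines instead of nodes. The scalar step is the usual Bennett--Bernstein calculation~\cite{bennett}, with the hyperbolic cosine used as in~\cite{pinelis,mtr}.

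\paragraph{Contributions}
Our observation is that, for a Laplacian, this crude count loses nothing against the bound of~\cite{talkington}. For independent admittances that stay within one per-unit of their means, we obtain:
\begin{enumerate}
\item \textit{An elementary proof at full strength:} Theorem~\ref{thm:main} implies both parts of~\cite[Thm.~3]{talkington}. The only matrix inequality used is that the largest eigenvalue of a positive-semidefinite matrix is at most its trace.
\item \textit{A smaller variance term without parallel lines:} Theorem~\ref{thm:simple} replaces $(\Dc,\Db)$ by $(\Dc/2,2\Db)$ for such networks. When the admittances also have mean zero, this yields the constants stated in~\cite[Thm.~2]{talkington}.
\end{enumerate}

Section~\ref{sec:main} states the main theorem and deduces it from two lemmas, proved in Appendices~\ref{apdx:moments} and~\ref{apdx:scalar}. Section~\ref{sec:simple} contains the refinement, which the main proof does not use. Section~\ref{sec:conclusions} discusses limitations.

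\section{Bounding the Spectrum by Counting Lines}
\label{sec:main}
We work under the following assumption throughout.

\begin{assumption}[Independent bounded uncertainty]
\label{assum}
The admittances $w_1,\dots,w_m$ are independent, and $|w_l-\E w_l|\le1$ almost surely for every line~$l$.
\end{assumption}

\begin{definition}[Contingency factors and criticality, after~\cite{talkington}]
\label{def:crit}
For each line~$l$ and node~$i$, set
\begin{align*}
c_l&:=2\E|z_l|^2, & d_i&:=\sum_{l\ni i}c_l,\\
\Dc&:=\max_{i}d_i, & \Db&:=\Dc^{-1}\sum_{i}d_i .
\end{align*}
\end{definition}

We take $\Dc>0$, since otherwise $\Yt=\boldsymbol{0}$ almost surely. Every line has two endpoints, so
\begin{equation}
\label{eq:total}
\sum_l c_l=\tfrac12\Db\Dc .
\end{equation}
As $d_i\le\Dc\le\sum_lc_l$ for all $i$, we have $2\le\Db\le n$.

\subsection{Uncertain contingencies}

\begin{theorem}[Concentration of the admittance matrix]
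\label{thm:main}
Under Assumption~\ref{assum}, for every $t\ge0$,
\begin{equation}
\label{eq:tail}
\Pr(\|\Yt\|\ge t)\le\Db\exp\!\left(\frac{-t^2}{4(\Dc+t/3)}\right),
\end{equation}
and
\begin{equation}
\label{eq:mean}
\E\|\Yt\|\le2\sqrt{\Dc\log\Db}+\tfrac23\log\Db .
\end{equation}
\end{theorem}

In the contingency model of~\cite{talkington}, $w_l=y_l\xi_l$ with fixed $y_l\in\mathbb{C}$, $|y_l|\le1$, and independent $\xi_l\sim\mathsf{Ber}(p_l)$. Assumption~\ref{assum} then holds, and $c_l=2p_l(1-p_l)|y_l|^2$ is the contingency factor defined there. For this model,~\cite[Thm.~3]{talkington} asserts~\eqref{eq:tail} with prefactor~$4\Db$ for $t\ge\sqrt{2\Dc}+2/3$, together with
\[
\E\|\Yt\|\le C\left(\sqrt{2\Dc\log(1+\Db)}+2\log(1+\Db)\right)
\]
for a universal constant~$C$. Theorem~\ref{thm:main} implies both assertions, with $C=\sqrt2$.

\begin{remark}
The improvement in the statement is secondary to the simpler proof. Applying~\cite[Cor.~5.3]{mtr} to the Hermitian dilation of~$\Yt$ already gives~\eqref{eq:tail} for all $t\ge0$, with prefactor~$2\Db$.
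\end{remark}

\subsection{Moments of the admittance matrix}
The number of endpoints shared by two lines $k$ and $l$ is $|\va_k^\top\va_l|$. Hence, for every line $k=(i,j)$,
\begin{equation}
\label{eq:cost}
|\va_k^\top\va_l|\le2,\qquad
\sum_l\frac{c_l}{2}\,|\va_k^\top\va_l|=\frac{d_i+d_j}{2}\le\Dc .
\end{equation}
These are the costs of a repeated line and of a new line. To record which lines repeat, let $\Part_r$ be the set of partitions of~$[r]$ into blocks of size at least two. Write $|\pi|$ for the number of blocks of~$\pi$, and define
\[
\mu_r(v):=\sum_{\pi\in\Part_r}v^{|\pi|},\qquad \mu_0(v):=1 .
\]
This is the $r$-th central moment of a Poisson variable with mean~$v$, although we do not need that fact.

\begin{lemma}[Moment bound]
\label{lem:moments}
Under Assumption~\ref{assum}, for every even $r\ge2$,
\[
\E\big[(\|\Yt\|/2)^r\big]\le\frac{\Db}{2}\,\mu_r(\Dc/2).
\]
\end{lemma}
Appendix~\ref{apdx:moments} gives the proof.

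\subsection{From moments to tails}

\begin{lemma}[Scalar Bernstein bound]
\label{lem:scalar}
Let $K\ge1$ and $v>0$. If a random variable $X\ge0$ satisfies $\E X^r\le K\mu_r(v)$ for every even $r\ge2$, then, for all $x\ge0$,
\begin{align*}
\Pr(X\ge x)&\le2K\exp\!\left(\frac{-x^2}{2(v+x/3)}\right),\\
\E X&\le\sqrt{2v\log(2K)}+\tfrac13\log(2K).
\end{align*}
\end{lemma}
Appendix~\ref{apdx:scalar} gives the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moments}, we may apply Lemma~\ref{lem:scalar} with $X=\|\Yt\|/2$, $K=\Db/2\ge1$, $v=\Dc/2$, and $x=t/2$. This gives~\eqref{eq:tail} and~\eqref{eq:mean}.
\end{proof}

\section{Application: Networks Without Parallel Lines}
\label{sec:simple}
If no two lines have the same pair of endpoints, then $|\va_k^\top\va_l|\le1$ for $k\ne l$. A repeated line now costs~$2$ only when it immediately follows itself. Keeping track of this gives the next result.

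\begin{theorem}[Concentration without parallel lines]
\label{thm:simple}
Suppose that Assumption~\ref{assum} holds and that the network has no parallel lines. Then, for every $t\ge0$,
\begin{align}
\Pr(\|\Yt\|\ge t)&\le2\Db\exp\!\left(\frac{-t^2}{4(\Dc/2+t/3)}\right),\label{eq:tail2}\\
\E\|\Yt\|&\le\sqrt{2\Dc\log(2\Db)}+\tfrac23\log(2\Db).\label{eq:mean2}
\end{align}
\end{theorem}
Appendix~\ref{apdx:simple} gives the proof.

\begin{proposition}[Fixed connectivity and centered admittances]
\label{prop:degree}
Consider a network without parallel lines and with maximum degree~$\Delta$. If the~$w_l$ are independent, $\E w_l=0$, and $|w_l|\le1$, then
\[
\E\|\mY\|\le\sqrt{4\Delta\log(2n)}+\tfrac23\log(2n).
\]
\end{proposition}
\begin{proof}
Here $\mY=\Yt$, $\Dc\le2\Delta$, and $\Db\le n$. Apply~\eqref{eq:mean2}.
\end{proof}

This is the inequality stated in~\cite[Thm.~2]{talkington}, whose statement does not list independence, centering, or the absence of parallel lines. The Bernstein argument given there uses variance~$4\Delta$ in dimension~$2n$, and so leads to the larger bound $\sqrt{8\Delta\log(4n)}+\frac23\log(4n)$. Centering cannot be dropped: unit weights on the complete graph give $\|\mY\|=n$.

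\begin{remark}
The bound~\eqref{eq:tail2} can fail with parallel lines. Join two nodes by $m$ lines with $y_l=1$ and $p_l=1/2$. Then $\Dc=m/2$, $\Db=2$, and $\|\Yt\|=2|\sum_lz_l|$. Take $t=u\sqrt m$ with $u>0$ and let $m\to\infty$. The tail probability tends to $\Pr(|g|\ge u)$ for a standard normal~$g$, while the right sides of~\eqref{eq:tail} and~\eqref{eq:tail2} tend to $2e^{-u^2/2}$ and $4e^{-u^2}$. For large~$u$, this contradicts~\eqref{eq:tail2}. It also shows that the coefficient of~$\Dc$ in~\eqref{eq:tail} cannot be lowered when parallel lines are allowed.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
For independent bounded admittances, concentration of the admittance matrix follows from the network relations~\eqref{eq:total} and~\eqref{eq:cost}. The count also explains the two parameters: $\Db$ comes from choosing the starting line, and $\Dc$ from choosing each further line next to one already seen. Complex admittances need no separate treatment, because only their absolute moments enter.

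\subsection{Limitations and Future Work}
The argument uses the overlap bound~\eqref{eq:cost} for rank-one summands, so it is not a proof of the general matrix Bernstein inequality. We also do not claim that Theorem~\ref{thm:simple} is sharp. For random signs on the complete graph, $\|\Yt\|$ is asymptotic to $\sqrt{2n\log n}$~\cite[Thm.~1.5]{bdj}, which is smaller than the right side of~\eqref{eq:mean2} by a factor tending to~$\sqrt2$. Our count ignores that a repeated line must also touch its predecessor; using this constraint may reduce the gap.

\section*{AI Usage Disclosure}
The proofs and text of this paper were produced by an AI model (Claude).

\appendix

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{apdx:moments}
\begin{proof}
Since $\Yt\Yt^*$ is positive-semidefinite with largest eigenvalue~$\|\Yt\|^2$, we have
\begin{align}
\|\Yt\|^r&\le\tr\big[(\Yt\Yt^*)^{r/2}\big]\notag\\
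&=\sum_{l_1,\dots,l_r}z_{l_1}\bar z_{l_2}\cdots z_{l_{r-1}}\bar z_{l_r}
\prod_{s=1}^r\va_{l_{s-1}}^\top\va_{l_s},\label{eq:trace}
\end{align}
where $l_0:=l_r$ and $\bar z$ is the complex conjugate of~$z$.

Take expectations, and group the sequences by their \emph{pattern}: the partition~$\pi$ of~$[r]$ in which $s$ and $s'$ share a block exactly when $l_s=l_{s'}$. By independence, the expectation of a term factors over the blocks. A block of size one contributes zero. A larger block carrying the line~$k$ contributes at most $\E|z_k|^2=c_k/2$ in modulus, because $|z_k|\le1$.

Fix $\pi\in\Part_r$ with $b$ blocks, numbered by their first positions $1=s_1<\dots<s_b$. A sequence with pattern~$\pi$ is determined by the lines $k_q:=l_{s_q}$, $q\in[b]$. For $q\ge2$, the position $s_q-1$ lies in a block $f(q)<q$ that depends only on~$\pi$. In~\eqref{eq:trace}, keep the inner products with $s=s_2,\dots,s_b$, and bound each of the other $r-b+1$ by~$2$ in modulus. The total contribution of~$\pi$ then has modulus at most $2^{r-b+1}T_\pi$, where
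\[
T_\pi:=\sum_{k_1,\dots,k_b\in[m]}\frac{c_{k_1}}{2}\prod_{q=2}^b\frac{c_{k_q}}{2}\,\big|\va_{k_{f(q)}}^\top\va_{k_q}\big| .
\]
Here we have allowed the $k_q$ to coincide, which only adds nonnegative terms.

Sum over $k_b,k_{b-1},\dots,k_2$, in that order. Since $f(q)<q$ for all $q\ge2$, the variable being summed occurs in just one remaining factor, and by~\eqref{eq:cost} its sum is at most~$\Dc$. Finally, sum over~$k_1$ using~\eqref{eq:total}. This gives
\begin{equation}
\label{eq:T}
T_\pi\le\tfrac14\Db\Dc^{\,b}.
\end{equation}
Thus $\pi$ contributes at most $2^r(\Db/2)(\Dc/2)^b$ in modulus. Summing over $\pi\in\Part_r$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\label{apdx:scalar}
\begin{proof}
Let $\phi(\theta):=\sum_{h\ge2}\theta^h/h!$. By the multinomial theorem, the coefficient of $\theta^r/r!$ in $\phi(\theta)^b/b!$ counts the partitions in~$\Part_r$ with $b$ blocks. Therefore $\sum_{r\ge0}\mu_r(v)\theta^r/r!=e^{v\phi(\theta)}$. For $0\le\theta<3$, we obtain
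\begin{align*}
\E e^{\theta X}&\le2\E\cosh(\theta X)
\overset{\text{(a)}}{\le}2Ke^{v\phi(\theta)}\\
&\overset{\text{(b)}}{\le}2K\exp\!\left(\frac{v\theta^2}{2(1-\theta/3)}\right).
\end{align*}
Step (a) compares the power series term by term, using $K\ge1$ for $r=0$ and $\mu_r(v)\ge0$ for odd~$r$. Step (b) uses $h!\ge2\cdot3^{h-2}$.

For the tail, take $\theta=x/(v+x/3)$. The last exponent then equals $\theta x/2$, so Markov's inequality gives $\Pr(X\ge x)\le2Ke^{-\theta x/2}$, as claimed.

For the mean, put $L:=\log(2K)>0$ and choose $\theta$ with $1/\theta=1/3+\sqrt{v/(2L)}$. Jensen's inequality gives
\[
\E X\le\frac{L}{\theta}+\frac{v}{2(1/\theta-1/3)}=\frac L3+\sqrt{2vL}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:simple}}
\label{apdx:simple}
\begin{proof}
Let $r\ge2$ be even. For $\pi\in\Part_r$, let $\alpha(\pi)$ count the $s\in[r]$ for which $s-1$ and $s$ share a block, where position~$0$ means~$r$. In a sequence with pattern~$\pi$, every other~$s$ has $l_{s-1}\ne l_s$, and hence $|\va_{l_{s-1}}^\top\va_{l_s}|\le1$. So the factor $2^{r-b+1}$ in Appendix~\ref{apdx:moments} may be replaced by~$2^{\alpha(\pi)}$, before the~$k_q$ are allowed to coincide. By~\eqref{eq:T},
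\begin{equation}
\label{eq:refined}
\E\|\Yt\|^r\le\frac{\Db}{4}\sum_{\pi\in\Part_r}2^{\alpha(\pi)}\Dc^{|\pi|}.
\end{equation}

We claim that, over the partitions in~$\Part_r$ with $b$ blocks of any prescribed sizes, the average of $2^{\alpha(\pi)}$ is at most $4\cdot2^{r-2b}$. Given the claim,~\eqref{eq:refined} yields
\[
\E\big[(\|\Yt\|/2)^r\big]\le\Db\,\mu_r(\Dc/4),
\]
and Lemma~\ref{lem:scalar} with $K=\Db$ and $v=\Dc/4$ proves the theorem.

To prove the claim, take $r$ labeled beads in $b$ colors, with the prescribed numbers of each color, and mark two beads of each color. Place the beads uniformly at random in $r$ positions around a circle. The colors define a uniformly random partition with the prescribed block sizes, and $\alpha$ counts the gaps between neighbors of equal color.

Deleting one bead lowers this count by at most one: if both of its neighbors have its color, the new gap is counted again. Deleting all unmarked beads therefore gives $\alpha\le r-2b+\alpha'$, where $\alpha'$ is the count for the $2b$ marked beads. Their cyclic order is uniformly random, and it remains to show that $\E2^{\alpha'}\le4$.

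If $b=1$, then $\alpha'=2$. If $b\ge2$, then $\alpha'$ is the number of colors whose two beads are adjacent; such pairs are the classical short chords of a chord diagram (cf.~\cite{young}). Thus $2^{\alpha'}$ is the number of sets of such colors. Any $h$ given pairs are all adjacent in exactly $2^h(2b-1-h)!$ of the $(2b-1)!$ cyclic orders, as one sees by gluing each pair in one of its two orders. Hence
\begin{align*}
\E2^{\alpha'}&=\sum_{h=0}^b\binom bh\frac{2^h(2b-1-h)!}{(2b-1)!}\\
&=\sum_{h=0}^b\frac1{h!}\prod_{q=0}^{h-1}\frac{2b-2q}{2b-1-q}
\le\frac{4e}{3}<4,
\end{align*}
because the factor with $q=0$ is at most $4/3$ and all the others are at most~$1$.
\end{proof}

\end{document}
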